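# The computational cost of mapping conditional distributions under generalized target shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised domain adaptation when class proportions and class conditionals both change, a setting known as generalized target shift (GeTarS). Kirchmeyer et al. (2022) give four assumptions under which a least-action transport problem identifies the target labels. We show that these assumptions give no worst-case guarantee for any efficient learner. With $K$ classes, no polynomial-time learner always reaches accuracy $(1+\eta)/K$, for any fixed $\eta>0$, unless NP = RP. This holds for exactly known histograms on the real line, with deterministic labels, an increasing true map, and arbitrarily small relative shifts in proportions and in Wasserstein distance. For histograms of resolution $n$ and large $K$, beating chance takes time $n^{\Omega(K)}$ under the randomized Exponential Time Hypothesis, while time $n^{K+O(1)}$ gives zero error on the same class. The cause is the weighting of classes in the objective. If class $k$ has weight proportional to $p_k^{1-\beta}$, where $p_k$ is its proportion, the corresponding histogram problem is polynomial for $\beta=0$ and hard for every rational $\beta\in(0,1]$.

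## 1 Introduction

Unsupervised domain adaptation (UDA) asks for a classifier on a target domain whose labels are never observed. Under **target shift** only the class proportions differ from those of the labelled source. Under **conditional shift** only the class conditionals differ. Under **generalized target shift** both do (Zhang et al., 2013), and some principle must select one of the many labellings compatible with the data.

Kirchmeyer et al. (2022) propose least action. Their method, OSTAR, looks for class proportions and a map that together turn the source into the target, and it minimizes the sum of the transport costs of the classes. Their Proposition 1 states that, under four assumptions, the minimizer is unique and recovers the target conditionals and proportions. This is a statement about a global minimum. The natural improvement would be an efficient learner with a target risk guarantee under the same assumptions.

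We show that, under standard complexity hypotheses, there is no such learner. Our contributions are:

- **A lower bound against all learners.** On one-dimensional histograms satisfying stronger forms of the four assumptions, no polynomial-time learner always beats random guessing by a fixed factor, unless NP = RP. The learner need not use transport or estimate proportions.
- **The order of the exponent.** On this class, polynomially many samples and time $n^{K+O(1)}$ give zero error. Under the randomized Exponential Time Hypothesis (ETH), time $n^{\Omega(K)}$ is needed to beat chance.
- **A dichotomy.** In a family of objectives joining the usual mass-weighted cost to that of OSTAR, the histogram problem is polynomial at the first endpoint and hard at every other rational parameter.
- **An unconditional example.** The objective can have $n^{\Omega(K)}$ strict local minima, each matching the marginals exactly and mislabelling almost all of the target.

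Section 2 gives the setting and Section 3 the results. Section 4 builds the hard instances, and Section 5 reviews earlier work.

## 2 Proposed setting

We define in turn the learning problem, the objectives and the assumptions.

### 2.1 Problem definition

The encoder is fixed, so we work in the latent space, which is $\mathbb R$. The source has $K\ge2$ equally likely classes with conditionals $\mu_1,\dots,\mu_K$. The target has conditionals $\nu_k$, proportions $q$ and marginal $\nu=\sum_kq_k\nu_k$. For $p$ in the simplex $\Delta_K$, let $\mu_p=\sum_kp_k\mu_k$, and let $\phi_p$ be the increasing map that pushes $\mu_p$ to $\nu$.

All distributions are histograms on the unit cells of $[0,n]$. A *learner* is a randomized algorithm that receives the exact cell masses of $\mu_1,\dots,\mu_K,\nu$ and a test cell drawn from $\nu$, and outputs a label. Its *accuracy* is the probability that this label is correct. A learner can simulate labelled source samples and unlabelled target samples, so our lower bounds also cover sample-based methods.

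### 2.2 Weighting the transport cost of each class

For $\beta\in[0,1]$, with the convention $0^0=1$, consider

$$
\min_{\phi,\;p\in\Delta_K}\ \mathcal C_\beta(\phi,p)=\sum_{k=1}^K(Kp_k)^{1-\beta}\int|\phi(x)-x|^2\,d\mu_k(x)\quad\text{subject to}\quad\phi_\#\mu_p=\nu. \tag{OT$_\beta$}
$$

For $\beta=1$ this is problem (OT) of Kirchmeyer et al. For $\beta=0$ the cost is $K$ times the usual Monge cost.

### 2.3 Assumptions

Kirchmeyer et al. assume that:

1. the source classes have positive proportions and occupy disjoint sets;
2. an optimal map sends each $\mu_k$ to some $\nu_j$;
3. the identity minimizes $\sum_kW_2(\mu_k,\nu_{\sigma(k)})$ over permutations $\sigma$;
4. the $\nu_k$ are linearly independent.

A lower bound is stronger when it holds under stronger assumptions, so we require more. Let $0<\eta\le1/2$.

**Assumption I (Pure cells).** In each domain, every unit cell is empty or carries a single class with constant density. The cell masses of each $\mu_k$ and of $\nu$ are multiples of $1/n$.

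This gives the first assumption. It also makes target labels deterministic and the $\nu_k$ mutually singular, which gives the fourth.

**Assumption II (Exact recovery).** Up to null sets, the only minimizer of (OT$_\beta$) is $(\phi_q,q)$, and $(\phi_q)_\#\mu_k=\nu_k$ for all $k$.

For $\beta=1$ this gives the second assumption, as well as the conclusion of their Proposition 1. It also says that the true shift is increasing.

**Assumption III (Small shifts).** For all $k$, $|Kq_k-1|\le\eta$ and $W_2(\mu_k,\nu_k)\le\eta\min_{i\ne j}W_2(\mu_i,\mu_j)$.

By the triangle inequality, $W_2(\mu_k,\nu_k)\le W_2(\mu_k,\nu_j)$ for all $j,k$, which gives the third assumption.

We call an instance *$(\beta,\eta)$-benign* if it satisfies Assumptions I–III.

## 3 Theoretical results

The proofs are in Appendix C. The randomized ETH states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

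### 3.1 Hardness of beating chance

**Theorem 1 (Lower bound).** *Fix a rational $\beta\in(0,1]$ and $\eta\in(0,1/2]$.*

*(i) Unless NP = RP, no learner running in time polynomial in $n$ and $K$ has accuracy at least $(1+\eta)/K$ on every $(\beta,\eta)$-benign instance.*

*(ii) Under the randomized ETH there are constants $c>0$ and $K_0$, independent of $\beta$ and $\eta$, with the following property. For each fixed $K\ge K_0$, no learner running in time $O(n^{cK})$ has that accuracy on every $(\beta,\eta)$-benign instance with $K$ classes.*

A uniform guess has accuracy $1/K$, so the threshold is the best possible. For $\beta=1$ the instances satisfy all four assumptions of Kirchmeyer et al. The theorem concerns prediction by any method, so changing the optimizer, the architecture or the training loss does not avoid it.

### 3.2 Matching upper bounds

**Theorem 2 (Exact learning).** *Consider $(\beta,\eta)$-benign instances.*

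*(i) With $O(K^2n^2\log(n/\delta))$ samples from each domain, the learner's input is recovered exactly with probability at least $1-\delta$.*

*(ii) For $\beta=1$, all target labels can be computed in time $n^{K+O(1)}$.*

*(iii) For $\beta=0$, all target labels can be computed in time polynomial in $n$ and $K$.*

For $\beta=1$, under the randomized ETH, a slight advantage over chance and perfect prediction therefore both cost $n^{\Theta(K)}$. The sample size is a fixed polynomial.

Both shifts are needed for hardness. If $q$ is known, then $\phi_q$ gives the labels in polynomial time. If $\nu_k=\mu_k$ for all $k$, then every cell keeps its source label.

### 3.3 Spurious solutions of the alignment problem

Our last result uses no complexity hypothesis.

**Theorem 3 (Local minima).** *Fix $K\ge2$, a rational $\beta\in(0,1]$ and $\eta\in(0,1/2]$. For infinitely many $n$ there is a $(\beta,\eta)$-benign instance on which*
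$$p\mapsto\inf\{\mathcal C_\beta(\phi,p):\phi_\#\mu_p=\nu\}$$
*has $n^{\Omega(K)}$ strict local minima with the following properties. Each satisfies $\max_k|Kp_k-1|\le\eta$, its optimal map is $\phi_p$, and the labels transported by $\phi_p$ have target error at least $1-\eta$.*

## 4 Implementation

We now build instances whose objective, as a function of $p$, follows a prescribed function. Fix a rational $\beta\in(0,1]$. Constant factors in $O(\cdot)$ may depend on $\beta$. All exponents are absolute.

**Parameters.** Given integers $K\ge2$ and $A\ge1$, put $a=A+1$, $H=4K^2a$ and

$$
\mathcal B=\Big\{z\in\mathbb R^K:\sum_kz_k=0,\ \|z\|_\infty\le H\Big\},\qquad\Gamma=\{z\in\mathcal B\cap\mathbb Z^K:\|z\|_\infty\le A\}.
$$

Let $\lambda_1,\dots,\lambda_J$ be affine functions with integer coefficients. The prescribed function is

$$
G(z)=\sum_{j=1}^J|\lambda_j(z)|-2\|z\|_2^2. \tag{1}
$$

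Let $M$ be a multiple of $K$ that exceeds $H$, $J$, the absolute values of all coefficients, and a large constant depending on $\beta$. Put

$$
\theta=M^{-8},\qquad p_k(z)=\frac{1+\theta z_k}{K},\qquad w_k(z)=(1+\theta z_k)^{-\beta}.
$$

Write $\phi_z$ for $\phi_{p(z)}$, and $w(x)=w_k(z)$ when $x$ belongs to source class $k$. For $p(z)\in\Delta_K$ define

$$
F(z)=\min_\pi\ K\int w(x)(x-y)^2\,d\pi(x,y), \tag{2}
$$

where $\pi$ ranges over couplings of $\mu_{p(z)}$ and $\nu$. Classes with $p_k=0$ contribute nothing. Every feasible map satisfies $\mathcal C_\beta(\phi,p(z))\ge F(z)$. For $z\in\mathcal B$, equality holds exactly when $\phi$ induces an optimal coupling.

An instance is assembled from *blocks*. Each block has its own $K$ source conditionals and target marginal, and hence its own function (2).

**Two-site blocks.** Take $\alpha\in[0,1]^K$, $b\in(0,1)$ and $R\ge10K$. The left site is $[0,2K]$ and the right site is $[R,R+2K]$. Class $k$ has mass $\alpha_k$ uniformly on $[2k-2,2k-1]$, and mass $1-\alpha_k$ uniformly on the translate of this interval by $R$. The target is Lebesgue measure on $[0,b]\cup[R+b,R+1]$. The *surplus* $\sum_k\alpha_kp_k-b$ is the net mass that must move from left to right. We use two kinds of two-site block.

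- The *kink block* of $\lambda(z)=c_0+\sum_kc_kz_k$ has
$$\alpha_k=\frac12+\frac{c_k}{4M},\qquad b=\frac1K\sum_k\alpha_k-\frac{\theta c_0}{4MK},\qquad R=M^5.$$
Its surplus is $\theta\lambda(z)/(4MK)$. It produces the term $|\lambda|$ in (1).
- The *concave block* of class $k$ has $\alpha_k=1$, $\alpha_l=0$ for $l\ne k$, $b=(1-\theta a)/K$ and $R=M^{21}$. Its surplus is $\theta(z_k+a)/K$. When $\beta>0$, a unit of mass becomes cheaper to move as its class grows. Together these $K$ blocks produce the term $-2\|z\|_2^2$.

**Stripe block.** Let $\tau=M^8$ and $L=K(M+1)\tau$. Form the word

$$
k_0k_1\cdots k_{L-1}=1^{\tau}\,(1\,2\cdots K)^{M\tau}\,(2\,3\cdots K)^{\tau},
$$

in which every letter occurs $L/K$ times. Class $k$ is uniform on the union of the intervals $[2j,2j+1]$ with $k_j=k$. The target $\rho$ is uniform on $[0,2L]$. Increasing $z_1$ by one pushes the periodic part forward by about one stripe, which changes almost every label. Identifying labels with $\mathbb Z_K$, put

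$$
h_s(y)=\lfloor y/2\rfloor+1-s\pmod K,\qquad s\in\mathbb Z_K.
$$

At each point $y$, the $K$ labels $h_s(y)$ are distinct.

**Assembly.** Give each of the $J$ kink blocks mass $4M^{-3}$ and dilate it by $M^{13}$. Give each of the $K$ concave blocks mass $2\beta^{-1}M^{-2}$. Give the stripe block the remaining mass $\omega_0=1-O(1/M)$. These masses apply to every source conditional and to the target. Place the blocks at integer positions, starting at $0$, with gaps $2M^{21}$. Finally dilate the whole line by $D=4KM^9$. We keep the names $\rho$ and $h_s$ after these changes of coordinates.

**Proposition 1 (Prescribing the objective).** *The instance has resolution $n=O(M^{37})$ and is computable in time $M^{O(1)}$. For every $z^\circ\in\Gamma$:*

*(a) $F(z)>F(z^\circ)$ if $z\notin\mathcal B$. If $z\in\mathcal B$, then*
$$F(z)-F(z^\circ)\ge D^2M^{24}\big(G(z)-G(z^\circ)-\|z-z^\circ\|_1/M\big).$$

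*(b) The only optimal coupling at $z^\circ$ is induced by $\phi_{z^\circ}$. With $q=p(z^\circ)$ and $\nu_k=(\phi_{z^\circ})_\#\mu_k$, Assumption I holds, and Assumption III holds with $\eta=1/M$.*

*(c) This labelling agrees with $h_{z_1^\circ\bmod K}$ outside a set of $\rho$-measure at most $2/M$.*

The construction does not use $z^\circ$. A reduction can therefore write down the learner's input without knowing the labels. We choose $G$ so that its minimizer solves a constraint satisfaction problem, and then extract that solution from any advantage over chance.

## 5 Related Work

**UDA under GeTarS.** Guarantees have been given under location-scale changes (Zhang et al., 2013), invariant conditionals in a representation (Tachet des Combes et al., 2020), and cyclical monotonicity once the target components have been estimated (Rakotomamonjy et al., 2022). The closest work is Kirchmeyer et al. (2022), whose objective and assumptions we analyze. Redko et al. (2019) estimate proportions under target shift with the mass-weighted cost, whose convexity is classical and underlies Theorem 2(iii). Khodabandeh Yalabadi et al. (2026) document how strongly label transfer by transport depends on the proportions used.

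**Lower bounds for UDA.** The bounds of Ben-David and Urner (2012), Maity et al. (2020) and Dong et al. (2025) are statistical. In our setting polynomially many samples determine every label, and the obstacle is computation. We know of no earlier computational lower bound under the assumptions used for GeTarS.

**Hardness of transport and nonconvex programs.** Wasserstein barycenters (Altschuler and Boix-Adserà, 2022) and transport from product measures (Taşkesen et al., 2022) are hard when the dimension grows. Optimizing sums of linear ratios is NP-hard (Matsui, 1996). Those results concern optimization, whereas Theorem 1 concerns weak prediction in dimension one, with a unique optimum promised.

**Borrowed techniques.** We encode each variable by two coordinates and exclude a forbidden pair by a half-space. This idea comes from the lower bound of Knauer, König and Werner (2013) for norm maximization. We obtain uniqueness by isolation (Valiant and Vazirani, 1986; Mulmuley et al., 1987). Pruning a list of prefixes by excluding one answer at a time comes from work on membership comparability (Ogihara, 1995; Beigel et al., 1995). The new ingredient is Proposition 1.

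## 6 Conclusion

The assumptions behind OSTAR determine the target labels, but in the worst case they allow no polynomial-time advantage over chance unless NP = RP. On benign histograms the optimal running time is $n^{\Theta(K)}$ under the randomized ETH. An efficient guarantee needs different assumptions. For these histograms, it is enough to assume exact recovery for the mass-weighted cost instead.

## A Details on optimal transport and complexity

**Transport.** For a continuous cost $c$ on compact sets, optimal couplings exist. Any two points $(x,y')$ and $(x',y)$ in the support of an optimal coupling satisfy
$$c(x,y')+c(x',y)\le c(x,y)+c(x',y')$$
(Santambrogio, 2015, Theorem 1.38). On the line, call two such support points a *crossing* if $x<x'$ and $y<y'$. If the source is atomless, the only coupling without crossings is induced by $Q\circ U$, where $U$ is the source distribution function and $Q$ is the target quantile function. This coupling is optimal for the ordinary quadratic cost (ibid., Lemma 2.8 and Theorem 2.9).

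**Isolation.** Give the $g$ elements of a set independent uniform weights in $\{1,\dots,2g\}$. Then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$ (Mulmuley et al., 1987).

**Colouring.** Graph 3-colouring is NP-complete. Under the randomized ETH there is $c_1>0$ such that it has no bounded-error algorithm with running time $O(2^{c_1v})$ on $v$ vertices (Impagliazzo et al., 2001).

## B Discussion

**Scope.** Our results are worst-case statements. They contradict neither the recovery statement nor the experiments of Kirchmeyer et al. In the hard instances the target classes interleave, and a small, distant part of the mass determines both $q$ and the Wasserstein separation in Assumption III. The relative gap between the true solution and its competitors is polynomially small in $n$. We do not exclude efficient learning under a constant relative gap or with well-separated target clusters. We have not optimized the constant $c$.

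**Separated source classes.** For $\beta=1$, interleaving in the source can be removed by adding one dimension. Before the final dilation, lift source class $k$ to height $kM^{12}$ in the plane, and leave the target at height $0$.

When $p$ has no zero entry, every coupling pays the same extra cost $\sum_kk^2M^{24}\le M^{27}$. Otherwise $z\notin\mathcal B$, the extra cost is nonnegative, and the original cost exceeds $F(z^\circ)$ by at least $M^{32}$, by (7) below. So the optimal proportions and the target labels are unchanged. The estimates (8) also remain valid.

The reduction therefore works with linearly separable source classes. Each has all but $O(1/M)$ of its mass in a segment of length $O(M^{10})$, and lies at distance at least $M^{12}$ from the other classes.

## C Proofs

### C.1 Three lemmas on blocks

A block is *monotone at $z$* if $\phi_z$ induces its only optimal coupling. In every undilated block, distinct source classes are at distance at least $1$. Put $\varepsilon=3\theta H\le3M^{-7}$. On $\mathcal B$ we have $w_k/w_l\le1+\varepsilon$ and $p_k\ge1/(2K)$ for all $k,l$.

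**Lemma 1 (Sums).** *Assemble blocks with functions $F_i$, masses $\omega_i$ and dilations $s_i$, leaving gaps larger than all their diameters. For every $p(z)\in\Delta_K$, optimal couplings move no mass between blocks, and $F=\sum_i\omega_is_i^2F_i$. If every block is monotone at $z$, so is the assembly.*

*Proof.* Block $i$ has mass $\omega_i$ under both $\mu_p$ and $\nu$, for every $p$. Under any coupling, the mass leaving it therefore equals the mass entering it. Delete all transport between blocks and couple the freed masses within each block. Every rerouted source point travels a strictly shorter distance and keeps its weight, so the cost falls if anything was rerouted. The claims follow. ∎

**Lemma 2 (Crossings).** *Let $z\in\mathcal B$, and let $\pi$ be optimal for an undilated block.*

*(a) In a crossing $(x,y'),(x',y)$, the points $x$ and $x'$ belong to different classes, and $u=(y+y')/2$ is at distance at least $(x'-x)/\varepsilon$ from $[x,x']$.*

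*(b) If $\phi_z$ moves every point by at most $B$, where $1\le B<1/(3\varepsilon)$, then the block is monotone at $z$.*

*Proof.* (a) Dividing the two-point inequality of Appendix A by $2K(y'-y)$ gives
$$w(x)(u-x)\le w(x')(u-x').$$
This is impossible if the weights are equal or if $u\in[x,x']$. If $u>x'$, it gives $x'-x\le\varepsilon(u-x')$. If $u<x$, it gives $x'-x\le\varepsilon(x-u)$.

(b) Let $d$ be the largest displacement in the support of $\pi$. In any crossing, $\operatorname{dist}(u,[x,x'])\le d$. By (a),
$$1\le x'-x\le\varepsilon d. \tag{3}$$

Suppose $d>3B$. By symmetry, assume that a support point $(x,y')$ has $y'-x=d$. Put $s=x+d/3$ and $t=x+2d/3$. Since $t>s+B$, we have $\mu_p(-\infty,s]\le\nu(-\infty,t]$. Positive mass goes from $(-\infty,s]$ to $(t,\infty)$, so positive mass also goes from $(s,\infty)$ to $(-\infty,t]$. This gives a crossing with $x'-x>d/3$, contradicting (3) because $\varepsilon<1/3$.

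Hence $d\le3B$. Then $\varepsilon d<1$, and (3) excludes all crossings. ∎

**Lemma 3 (Regularity).** *Suppose that on the supports $|g(x,y)|\le T$ and $|g(x,y)-g(x,y')|\le|v(y)-v(y')|$, where $v$ is nondecreasing with values in $[0,T]$. Then*
$$E(z)=\sum_k(1+\theta z_k)^{1-\beta}\int g(x,\phi_z(x))\,d\mu_k(x)$$
*satisfies $|E|\le2KT$ on $\mathcal B$, and is $10\theta T$-Lipschitz there for $\|\cdot\|_1$.*

*Proof.* The prefactors are at most $2$ and are $2\theta$-Lipschitz in $z_k$. This gives the bound on $|E|$ and contributes $2\theta T$ to the Lipschitz constant.

Let $U_z$ be the distribution function of $\mu_{p(z)}$. Then $|U_z-U_{z'}|\le d$, where $d=\theta\|z-z'\|_1/K$. Let $f=v\circ Q$, extended by $0$ to the left of $(0,1)$ and by $T$ to the right. We have $\sum_k\mu_k\le2K\mu_{p(z)}$, and $U_z$ is uniform under $\mu_{p(z)}$. Therefore
$$
\sum_k\int|g(x,\phi_z(x))-g(x,\phi_{z'}(x))|\,d\mu_k\le2K\int_0^1[f(u+d)-f(u-d)]\,du\le4KdT.
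$$
With the prefactors, this contributes $8\theta T$. ∎

All Lipschitz constants below refer to $\|\cdot\|_1$ on $\mathcal B$.

In a two-site block, apply Lemma 3 with
$$g(x,y)=(x-y)^2-R^2\,\mathbf 1[x,y\text{ lie in different sites}].$$
Here $|g|\le5KR$. We may take $v(y)=3R\,\nu(-\infty,y]+10KR\,\mathbf 1[y\ge R]$ and $T=13KR$. Whenever the block is monotone at $z\in\mathcal B$,
$$
F(z)=R^2X(z)+E(z),\qquad|E|=O(K^2R),\qquad\operatorname{Lip}E=O(\theta KR), \tag{4}
$$
where $X(z)$ is the integral of $Kw$ with respect to $\mu_{p(z)}$ over the points that $\phi_z$ sends to the other site.

### C.2 Proof of Proposition 1

We work before the final dilation, which multiplies $F$ by $D^2$. Fix $z^\circ\in\Gamma$.

**Kink blocks.** Let $F_\lambda$ be the function of the kink block of $\lambda$. Displacements are at most $2M^5$, so the block is monotone on $\mathcal B$ by Lemma 2(b).

On $\mathcal B$ we have $|\lambda|\le2M^3$. The absolute surplus is thus below $1/(8K)$, while every source interval has mass at least $1/(8K)$. A positive surplus is therefore carried entirely by the last interval of the left site, which has class $K$. A negative surplus is carried by the first interval of the right site, which has class $1$. Writing $\lambda_\pm$ for the positive and negative parts, (4) gives
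$$
\frac4MF_\lambda=w_K\lambda_++w_1\lambda_-+\frac4ME.
$$
We have $|w_k-1|=O(\theta M)$, $\operatorname{Lip}w_k=O(\theta)$ and $\operatorname{Lip}\lambda\le M$. So the functions $(w_k-1)\lambda_\pm$ are $O(M^{-5})$-Lipschitz. The term $4E/M$ has size $O(M^6)$ and is $O(M^{-3})$-Lipschitz.

Put $F_{\rm kink}=(4/M)\sum_jF_{\lambda_j}$. Since $J\le M$, on $\mathcal B$ we get
$$
F_{\rm kink}=O(M^7),\qquad\operatorname{Lip}\Big(F_{\rm kink}-\sum_j|\lambda_j|\Big)=O(M^{-2}). \tag{5}
$$

**Concave blocks.** Let $F_k$ be the function of the concave block of class $k$. We first show that this block is monotone at every $z\in\mathcal B$ with $z_k>-a$.

The surplus is positive, so some mass goes from left to right. If some also went from right to left, there would be a crossing with $u\in[R/2,R/2+1]\subset[x,x']$, contrary to Lemma 2(a). Now take any crossing. It involves two classes, and the left site contains only one, so $x'$ is in the right site. Then so are $y$ and $y'$. Hence $|u-x'|\le2K<1/\varepsilon$, again contrary to Lemma 2(a).

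Define
$$
\psi(t)=(t+a)(1+\theta t)^{-\beta},\qquad\Psi(z)=\frac2{\beta\theta}\sum_k\psi(z_k),\qquad\Phi=\frac2\beta M^{-26}\sum_kF_k.
$$
For $z\in\mathcal B$ with $\min_kz_k>-a$, formula (4) holds for block $k$ with $X=\theta\psi(z_k)$. On this region, which contains $z^\circ$, the difference $\Phi-\Psi$ thus has size and Lipschitz constant $O(M^{-2})$.

For $|t|\le H$, Taylor's formula gives
$$\psi'(t)=1-\beta\theta(2t+a)+O(\theta^2H^2).$$
The constant part of the gradient of $\Psi$ has no effect on the hyperplane $\sum_kz_k=0$. So $\Psi+2\|z\|_2^2$ is $O(M^{-6})$-Lipschitz on $\mathcal B$. For $z$ in the region above, we obtain
$$
\Phi(z)-\Phi(z^\circ)\ge-2\|z\|_2^2+2\|z^\circ\|_2^2-O(M^{-2})\|z-z^\circ\|_1. \tag{6}
$$

For the remaining $z$ we use a cruder bound. A positive surplus must be carried by class $k$ over a distance of at least $R-2K$. Hence, whenever $p_k>0$,
$$F_k(z)\ge(R-2K)^2\theta\psi(z_k).$$
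This is trivial when $z_k\le-a$. On $\mathcal B$ we have $|\Psi|=O(M^{10})$, so $\Phi\ge\Psi-O(M^{-10})$ there. If $\min_kz_k\le-a$, then $\|z-z^\circ\|_1\ge1$, and the additive errors at $z$ and $z^\circ$ are absorbed by the last term of (6). Thus (6) holds on all of $\mathcal B$.

If $z\notin\mathcal B$, then some $z_k>H/K=4Ka$, because the coordinates sum to zero. For this $k$,
$$\psi(z_k)\ge\frac{z_k}{1+\theta z_k}\ge3Ka.$$
Note that $\Psi(0)=2Ka/(\beta\theta)\ge8M^8$. All the $F_l$ are nonnegative, so $\Phi(z)\ge3(1-2K/R)^2\Psi(0)$. On the other hand $\Phi(z^\circ)\le\Psi(0)+1$. Therefore $\Phi(z)-\Phi(z^\circ)\ge8M^8$.

**Stripe block.** Let $z\in\mathcal B$ and $d_j=\theta\sum_{i<j}z_{k_i}$. Source interval $j$ has mass $(1+\theta z_{k_j})/L$. So $\phi_z$ maps it affinely onto
$$[\,2(j+d_j),\ 2(j+1+d_{j+1})\,].$$
Along the first part of the word, $d_j$ moves linearly from $0$ to $z_1$. Each period of the middle part adds $0$, so $|d_j-z_1|\le\theta KH$ throughout that part. Each period of the last part adds $-\theta z_1$. Thus $|d_j|\le H+1$ for all $j$, and displacements are at most $2H+3$.

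By Lemma 2(b), the block is monotone on $\mathcal B$. Apply Lemma 3 with $g=(x-y)^2$, $v(y)=4Ly$ and $T=8L^2=O(M^{20})$. The function $F_{\rm str}$ of the block then has size and Lipschitz constant $O(M^{21})$.

For a middle position $j$ we have $k_j\equiv j+1\pmod K$, since $K$ divides $\tau$. This is the value of $h_{z_1^\circ}$ on $[2(j+z_1^\circ),2(j+z_1^\circ+1))$. Under $\phi_{z^\circ}$, source interval $j$ covers all of that interval except a length of at most $4\theta KH$. The two labellings therefore agree on a set of $\rho$-measure at least
$$\frac M{M+1}(1-2\theta KH)\ge1-\frac2M.$$
This proves (c).

**Assembly.** By Lemma 1,
$$M^{-24}F=F_{\rm kink}+\Phi+\omega_0M^{-24}F_{\rm str}.$$
On $\mathcal B$, estimates (5), (6) and the bound on $F_{\rm str}$ give (a), since the total error is $O(M^{-2})\|z-z^\circ\|_1$. For $z\notin\mathcal B$, the first and third terms are nonnegative at $z$ and are $O(M^7)$ at $z^\circ$. Hence
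$$F(z)-F(z^\circ)\ge M^{32}\qquad(z\notin\mathcal B). \tag{7}$$
This completes (a). All blocks are monotone at $z^\circ$, so Lemma 1 gives the first claim of (b).

**Small shifts.** We have $|Kq_k-1|\le\theta A\le1/M$. Since $Ka\le M$, we also have $F(z^\circ)=O(M^{33})$. The mass of $\mu_i$ in its own concave block lies at distance at least $M^{21}-2K$ from the support of every other source class. Thus
$$
W_2^2(\mu_k,\nu_k)\le2F(z^\circ)=O(M^{33}),\qquad W_2^2(\mu_i,\mu_j)\ge M^{40}\quad(i\ne j). \tag{8}
$$
This gives Assumption III with $\eta=1/M$.

**Resolution.** In an undilated two-site block, $b$ and the masses of all source intervals at $z^\circ$ are multiples of $1/D$. The target quantile function is $u\mapsto u+R\,\mathbf 1[u>b]$. So all label boundaries are multiples of $1/D$. The same holds in the stripe block, where $d_j\in\theta\mathbb Z$. The map $\phi_{z^\circ}$ is injective outside a finite set. After the final dilation, every nonempty unit cell therefore carries one class with constant density.

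If $\beta_0$ is the numerator of $\beta$, all cell masses are multiples of $1/n$ for
$$n=8\beta_0M^{17}LD=O(M^{37}).$$
This number exceeds the total length, which is $O(M^{22}D)$. Assumption I follows, and the cell masses can be listed in time $M^{O(1)}$. ∎

### C.3 Encoding constraints

For a nonempty $S\subset\mathbb Z\cap[-A,A]$, list $S\cup\{\pm(H+1)\}$ as $s_0<\dots<s_{r+1}$. Put
$$\sigma_S(t)=(t-s_i)(s_{i+1}-t)\qquad\text{for }t\in[s_i,s_{i+1}].$$
Then $\sigma_S$ vanishes on $S$, and $\sigma_S(t)\ge\frac12\operatorname{dist}(t,S)$ on $[-H,H]$.

**Lemma 4.** *Let $P(z)=\sum_k\sigma_{S_k}(z_k)+\sum_r(\ell_r(z))_+$, where the $\ell_r$ are affine with integer coefficients. On $\mathcal B$, the function $2P$ equals a constant plus a function $G$ of the form (1). The number of terms of $G$, its coefficients and the time to compute them are polynomial in $K$, $A$, and the number and magnitudes of the coefficients of the $\ell_r$.*

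*Proof.* The function $\sigma_S(t)+t^2$ is piecewise affine. It equals an affine function with integer coefficients plus $\sum_{i=1}^r\big((s_{i+1}-s_{i-1})(t-s_i)\big)_+$. Apply the identity $2\ell_+=|\ell|+\ell$ to every positive part. Collect the remaining affine terms into one function $\ell_0$. On $\mathcal B$ we have $\ell_0=|\ell_0+C|-C$ for any integer $C\ge\max_{\mathcal B}|\ell_0|$. ∎

A *constraint system* has variables $x_1,\dots,x_m$ with domains $\mathcal D_i\subset\{1,\dots,N\}$, and a list of forbidden assignments $(x_i,x_j)=(e,f)$ with $i\ne j$. Systems with an empty domain are rejected at once.

**Lemma 5.** *Given a constraint system and $K\ge2m+1$, one can compute in time $(KN)^{O(1)}$ a function $G$ of the form (1) and a bound $M_1=(KN)^{O(1)}$ with the following property. If the system has exactly one solution $x^*$, then for every admissible $M\ge\max(M_1,1/\eta)$ the instance of Proposition 1 is $(\beta,\eta)$-benign when labelled by a point $z^*\in\Gamma$ with $z_1^*=x_1^*$.*

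*Proof.* Take $A=4mN^3$. For $i\le m$ put
$$S_i=\mathcal D_i,\qquad S_{m+i}=\{2N^2e+e^2:1\le e\le N\},\qquad u_i(z)=z_{m+i}-2N^2z_i.$$
Put $S_{2m+1}=\mathbb Z\cap[-A,A]$, and $S_k=\{0\}$ for $k>2m+1$. Impose $0\le u_i\le N^2$ for each $i$. For each forbidden assignment, impose
$$u_i-2ez_i+e^2+u_j-2fz_j+f^2\ge1. \tag{9}$$
Write all these inequalities as $\ell_r(z)\le0$, and let $\Lambda\ge1$ bound their coefficients in absolute value.

Suppose $z\in\prod_kS_k$ and $z_{m+i}=2N^2e+e^2$. Then $0\le u_i\le N^2$ holds exactly when $e=z_i$, and in that case $u_i=z_i^2$. So (9) says that $(z_i-e)^2+(z_j-f)^2\ge1$. The condition $\sum_kz_k=0$ determines $z_{2m+1}$, and the resulting value lies in $[-A,A]$. Solutions of the system thus correspond bijectively to the points of $\prod_kS_k$ that have zero sum and satisfy all the inequalities. Let $z^*$ correspond to $x^*$. Take $P$ and $G$ from Lemma 4, so that $P(z^*)=0$.

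Let $z\in\mathcal B$. Let $\hat z$ be an $\ell_1$-nearest point of $\prod_kS_k$, and put $d=\|z-\hat z\|_1$. Then $P(z)\ge d/2$. There are three cases.

- If $\hat z=z^*$, then $P(z)\ge\|z-z^*\|_1/2$.
- If $\sum_k\hat z_k\ne0$, then $d\ge1$ and $P(z)\ge1/2$.
- Otherwise $\ell_r(\hat z)\ge1$ for some $r$, and $P(z)\ge d/2+(1-\Lambda d)_+\ge1/(2\Lambda)$.

Since $\|z-z^*\|_1\le2KH$, in every case
$$G(z)-G(z^*)=2P(z)\ge\frac{\|z-z^*\|_1}{2\Lambda KH}.$$
Choose $M_1>2\Lambda KH$ large enough to meet the requirements of Section 4. By Proposition 1(a), $z^*$ is the only minimizer of $F$ over the whole simplex. Proposition 1(b) and the remark after (2) then give Assumptions I–III. ∎

### C.4 Proof of Theorem 1

Suppose a learner with time bound $t(n)$ has accuracy at least $(1+\eta)/K$ on all benign instances with $K$ classes. We stop it after $t(n)$ steps on any input, returning an arbitrary label if necessary. Constant factors may now depend on $\eta$.

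**Step 1: excluding one residue.** Take a system with $2m+1\le K$ and a unique solution $x^*$. Put $s^*=x_1^*\bmod K$. Build the instance of Lemma 5, with $M$ also larger than a sufficiently large constant times $K/\eta$.

Let $r_s$ be the probability that the learner outputs $h_s(y)$ on a test cell $y$ drawn from $\rho$. The labels $h_s(y)$ are distinct, so $\sum_sr_s=1$. Since $\nu\ge\omega_0\rho$, Proposition 1(c) shows that the accuracy is at most $r_{s^*}+O(1/M)$. Hence
$$r_{s^*}\ge\frac{1+\eta/2}K,\qquad\min_sr_s\le\frac1K.$$
By Hoeffding's inequality, $O(K^2\log(K/\delta))$ independent runs estimate every $r_s$ within $\eta/(5K)$, with probability at least $1-\delta$. The residue with the smallest estimate then differs from $s^*$.

**Step 2: excluding one prefix.** Take any system with $2m+1\le K$. Give each pair $(i,e)$ an independent uniform weight in $\{1,\dots,2mN\}$. The weight of an assignment is the sum of the weights of its pairs $(i,x_i)$. If the system is satisfiable, then by isolation, with probability at least $1/2$, some $W\le2m^2N$ is the weight of exactly one solution $x^*$. Fix such a $W$.

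Suppose we are given $K$ distinct candidate prefixes of a common length $l$, indexed by $\mathbb Z_K$. Form a new system with $m$ variables. Its $i$th variable stores:

- the value $x_i$;
- the total weight of $x_1,\dots,x_i$, which must be at most $W$;
- the word $(x_1,\dots,x_{\min(i,l)})$ if it begins one of the candidates, and a symbol $\bot$ otherwise.

The third entry has at most $K+1$ possible values. The second and third entries are determined by $x_i$ and the previous variable, so their consistency can be enforced by forbidden pairs. The initial conditions and the final weight $W$ are enforced through the domains. Keep the original constraints on the first entries.

The new system has domain size $(KN)^{O(1)}$ and exactly one solution. Number the values of its last variable so that the residue modulo $K$ is the index of the stored candidate, or $0$ for $\bot$. Reorder the variables so that this one comes first, and apply Step 1.

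The candidate indexed by the returned residue is not a prefix of $x^*$. Indeed, if it were, that residue would be the true one.

**Step 3: finding a solution.** For each $W\le2m^2N$, start with the empty prefix and repeat the following $m$ times. Extend every retained prefix in all possible ways. Then, while at least $K$ prefixes remain, apply Step 2 to $K$ of them and delete the excluded one. At the end, test the remaining assignments directly.

Each $W$ needs at most $mKN$ deletions. Take $\delta=1/(10mKN)$. For an isolating $W$, all prefixes of $x^*$ survive with probability at least $9/10$. For other values of $W$ the deletions may be arbitrary, but the final test never accepts a non-solution.

We have thus solved constraint systems with one-sided error and success probability at least $9/20$. The time is $(KN)^{O(1)}\,t(n)$ with $n=(KN)^{O(1)}$, and both exponents are absolute.

**Step 4: colouring.** Split the $v$ vertices of a graph into $m$ groups of size at most $\lceil v/m\rceil$. Use one variable per group, ranging over its proper 3-colourings, and forbid incompatible pairs. Then $N\le3^{\lceil v/m\rceil}$.

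For (i), take $m=v$ and $K=2v+1$. A polynomial-time learner puts 3-colouring in RP, so NP = RP.

For (ii), fix $K\ge4$ and take $m=\lfloor(K-1)/2\rfloor\ge K/4$. If $t(n)=O(n^{cK})$, the total time is $O(2^{C(c+1/K)v})$ for an absolute constant $C$. This contradicts the randomized ETH when $c$ and $1/K_0$ are both less than $c_1/(2C)$. ∎

### C.5 Proof of Theorem 2

(i) The probability of each source cell–label pair and of each target cell is a multiple of $1/(Kn)$, and $K\le n$. By Hoeffding's inequality and a union bound, the stated sample size estimates all of them within $1/(3Kn)$. Rounding recovers them.

(ii) By Assumptions I and III, the entries of $q$ are positive multiples of $1/n$. There are at most $n^{K-1}$ such vectors $p$ in $\Delta_K$. For each, $\phi_p$ is piecewise affine with $O(n)$ pieces, whose coefficients are rationals with $O(\log n)$ bits. So $\mathcal C_1(\phi_p,p)$ can be computed exactly in polynomial time. By Assumption II, the smallest value occurs only at $q$, and $\phi_q$ gives the labels.

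(iii) By Assumption II, $q$ minimizes $V(p)=W_2^2(\mu_p,\nu)$ on $\Delta_K$. Let $U_p$ be the distribution function of $\mu_p$, and let $\Theta(u)=\int_0^uQ$. Expand the square under the increasing coupling and use $x=\int_0^n\mathbf 1[s<x]\,ds$. This gives
$$
V(p)=\int x^2\,d\mu_p+\int y^2\,d\nu-2n\Theta(1)+2\int_0^n\Theta(U_p(s))\,ds.
$$
The density of $\nu$ is at most $1$, so $Q(u)-u$ is nondecreasing and $2\Theta(u)-u^2$ is convex. Since $U_p$ is linear in $p$, the function $V(p)-\int_0^nU_p^2$ is convex. As $q$ is a minimizer of $V$, it follows that
$$
V(p)-V(q)\ge\int_0^n(U_p-U_q)^2\ge\frac{\|p-q\|_\infty^2}{12n^2}.
$$
For the last inequality, note that on a source cell of class $k$, the function $U_p-U_q$ is affine with slope at least $|p_k-q_k|/n$ in absolute value.

The function $V$ is convex and $O(n^2)$-Lipschitz, and it can be evaluated exactly in polynomial time at rational points. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a point $p\in\Delta_K$ with $V(p)-V(q)<1/(48n^4)$. Then $\|p-q\|_\infty<1/(2n)$. Rounding gives $q$, and $\phi_q$ gives the labels. ∎

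### C.6 Proof of Theorem 3

Let $S=\mathbb Z\cap[-A,A]$ and $z^*=(1,-1,0,\dots,0)$. By Lemma 4, up to a constant,
$$G(z)=2\sum_k\sigma_S(z_k)+\|z-z^*\|_1$$
has the form (1) on $\mathcal B$. Take $A$ large in terms of $K$, $\beta$ and $\eta$, and apply Proposition 1 with $M=A^{O(1)}$. We have $G(z)-G(z^*)\ge\|z-z^*\|_1$. So $z^*$ is the only minimizer of $F$, and the instance labelled by $z^*$ is benign.

Let $z^\circ\in\Gamma$, and let $z\in\mathcal B$ satisfy $\|z-z^\circ\|_1\le1/4$. Then $\sigma_S(z_k)\ge\frac34|z_k-z_k^\circ|$, so
$$G(z)-G(z^\circ)\ge\tfrac12\|z-z^\circ\|_1.$$
By Proposition 1(a), $z^\circ$ is a strict local minimum of $F$. The function in the theorem is at least $F$, and by Proposition 1(b) it equals $F$ at $z^\circ$, with optimal map $\phi_{z^\circ}$. So $p(z^\circ)$ is a strict local minimum of that function too. It satisfies $|Kp_k-1|\le1/M\le\eta$.

If $z_1^\circ\equiv0\pmod K$, Proposition 1(c) shows that the labels transported at $z^\circ$ follow $h_0$, while the true labels follow $h_1$, outside a set of $\rho$-measure $4/M$. Since $h_0$ and $h_1$ disagree everywhere, the target error is at least $\omega_0(1-4/M)\ge1-\eta$.

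Finally, choose $z_1^\circ,\dots,z_{K-1}^\circ$ freely among the multiples of $K$ in $[1,A/K]$, and let $z_K^\circ$ make the sum zero. This gives $\lfloor A/K^2\rfloor^{K-1}$ such points of $\Gamma$. Since $n=A^{O(1)}$, their number is $n^{\Omega(K)}$ as $A\to\infty$. ∎
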